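# Myopic Coding Approaches the Capacity of Gaussian Relay Lines When the Path Loss Exponent Exceeds Three

Claude

*Autonomous unpublished manuscript*

*Abstract*— We consider a Gaussian channel in which a source reaches a destination through a line of full-duplex relays. The power gain between nodes $d$ hops apart is at most a constant times $d^{-\eta}$, and the gains between adjacent nodes are bounded below. The capacity of such a channel is not known in general. We prove that, for $\eta>3$, it is nevertheless approached by *myopic* codes with shared randomness. In these codes each node is designed from the target rate and the gains within $k$ hops. Every bit is decoded at least once every $k$ hops, and this decoding stays reliable when the channel changes farther away. The fraction of capacity that is lost decays as a power of $k$, uniformly in the number of nodes. This holds at every fixed SNR, and uniformly as the SNR tends to zero. It follows that the capacity of an arbitrarily long line is determined, up to the same loss, by its segments of $k$ nodes. The exponent three is sharp for this family of channels: for $2\le\eta\le3$ there are channels, with some links shadowed, on which the loss does not vanish as $k$ grows.

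## I. INTRODUCTION

A wireless transmission is heard by many nodes along a route. In principle, then, the best code coordinates all of them. Such a code has to be designed for the whole route at once, and a change anywhere can invalidate it. A code that coordinates only nearby nodes is much easier to deploy. The aim of this paper is to determine when it can also be as fast.

### A. Local and Global Coding on the Multiple-Relay Channel

Ong and Motani [1] called unrestricted cooperation *omniscient coding* and local cooperation *myopic coding*. They derived rates for $k$-hop myopic decode-forward (DF) and compared them numerically with omniscient DF [3], [4] on five nodes. From this evidence they suggested that a local view is good enough in large networks. They later showed that the myopic DF rate stays positive as the network grows [2].

DF gives only a lower bound on what omniscient coding can do. The full question is whether myopic codes approach the *capacity*. The usual route to such a statement is to approach an explicit upper bound, and it is not available here. The cut-set bound can be loose with a single relay [10], and the capacity of general Gaussian networks has recently been reported to be uncomputable [11].

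Earlier comparisons with capacity therefore leave a gap. Xie and Kumar [5], [6] showed that multi-hop transmission has the optimal order of transport capacity under strong attenuation, which leaves a constant factor. Quantize-map-forward and noisy network coding [7], [8] come within an additive gap that is linear in the number of nodes. For certain layered networks the gap is logarithmic in the depth [9]. These schemes decode only at the destination, and an additive gap says little at low signal-to-noise ratio (SNR). The cost of a local view has also been studied for single-hop interference networks [12].

### B. Practical Requirements on a Myopic Code

Limiting what a node knows in advance is not enough to make a code myopic. With long blocks, the nodes could exchange all the gains at negligible cost and then run an omniscient code. We therefore make the practical advantages sought in [1] part of the definition.

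The design of a node must depend only on the channel within $k$ hops. Data must be decoded at least once every $k$ hops, and only decoded data is kept from one block to the next. Each of these decodings must stay reliable, with no reconfiguration, when distant gains change or distant nodes fail. In addition, the block length that we need for a given reliability of one decoding will not depend on the size of the network.

### C. Contributions

Our results concern the channels defined in Section II. Their power gains decay at least as fast as $d^{-\eta}$ in the hop distance $d$, and adjacent nodes have gains bounded below.

First, in Sections III to VI, we turn an arbitrary omniscient code into a myopic one. For $\eta>3$ the fraction of capacity lost is at most a constant times

$$
k^{-(\eta-3)/2}\ \ (3<\eta<4),\qquad k^{-1/2}\log (k+1)\ \ (\eta=4),\qquad k^{-1/2}\ \ (\eta>4).
$$

The constant does not depend on the number of nodes, and it stays bounded as the SNR tends to zero (Theorem 1).

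The idea is to cut the line into windows of $k$ nodes. Each window runs the omniscient code by itself, with its two end nodes impersonating the rest of the network. This needs digital side traffic, mostly near the ends of the windows. We split the data into $k$ streams whose windows are staggered, so that the side traffic is spread thinly over all the links.

Next, in Section VII, we deduce that capacity is a local quantity for $\eta>3$. It equals a minimum over segments of at most $k$ nodes, up to the same loss (Corollary 1). We also construct channels with shadowed links on which every myopic code loses at least a constant times $\min\{1,k^{3-\eta}\}$ (Theorem 2). Thus the condition $\eta>3$ cannot be relaxed for this family of channels.

Several tools are borrowed. Running many copies of a code and replacing links by bit pipes comes from network equivalence theory [13]. Lemma 2 is a Gaussian form of the reverse Shannon theorem [14], proved by rejection sampling as in [15]. Staggered partitions come from the shifting technique for approximation algorithms [16], [17]. Mixing channel uses to make a disturbance look Gaussian was used for networks in [18].

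## II. SYSTEM MODEL

### A. The Channel

There are $T\ge2$ nodes. Node 1 is the source and does not receive. Node $T$ is the destination and does not transmit. Node $i\ge2$ receives

$$
Y_i=\sum_{j<T,\ j\ne i}h_{ij}X_j+Z_i, \tag{1}
$$

where the gains are real and the noises are standard Gaussian, independent across nodes and time. A relay's input is a function of its earlier outputs. In $n$ channel uses each node may spend energy at most $n$.

We write $H=(h_{ij})$, and $C(H)$ for the capacity over all codes. This is the best rate of omniscient coding. Rates are in nats. Codes may use *dither*, that is, shared random variables independent of the messages and the noise. Error probabilities are averaged over the dither. This does not change $C(H)$, since a good value of the dither can be fixed.

The *length* of the link from $j$ to $i$ is $|i-j|$. For $0<a\le b$, let $\mathcal H=\mathcal H(\eta,a,b)$ be the class of channels, of all sizes $T$, whose links satisfy

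$$
|h_{ij}|\le b\,|i-j|^{-\eta/2}, \tag{2}
$$

$$
|h_{ij}|\ge a\quad\text{if } |i-j|=1. \tag{3}
$$

After normalizing powers and noises, the path loss model of [1] belongs to such a class, with $a$ and $b$ independent of $T$. It suffices that the nodes lie in order on a line, and that the spacings, powers and noise variances stay between positive constants. Scaling all powers scales $a$ and $b$ together, so $b^2$ measures the SNR.

For $\eta\ge2$, the cut-set bound [20] at the source gives

$$
C(H)\le\tfrac12\sum_i h_{i1}^2\le b^2. \tag{4}
$$

A *segment* of $H$ is an interval of nodes together with the gains inside it, and with marks on the source and the destination if it contains them. Segments that differ by a translation are identified. For a segment $\sigma$, let $c(\sigma)$ be the supremum of the capacities of the channels in $\mathcal H$ that contain $\sigma$. Define

$$
\bar C_k(H)=\min\{c(\sigma):\sigma\text{ is a segment of }H\text{ with at most }k\text{ nodes}\}. \tag{5}
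$$

Clearly $C(H)\le\bar C_k(H)\le b^2$.

### B. Myopic Codes

The data is divided into streams. Stream $s$ has $M_s$ messages per block and a sequence of checkpoints $1=u_0<u_1<\dots<u_p=T$. Two consecutive checkpoints form a *leg*.

At the start of a block of $n$ channel uses, the first node of each leg is handed a message. At the end of the block, the last node of the leg outputs an estimate. This estimate becomes the message of the next leg in the next block. Nothing else is kept between blocks, and each block uses fresh dither. The rate is $n^{-1}\sum_s\log M_s$.

A *$k$-myopic design* assigns such a code to each $H\in\mathcal H$, with the same $n$ and the same numbers $M_s$, subject to two conditions.

1) Every leg spans at most $k$ hops.
2) The operations of node $i$ are specified by $i$ and by the segment formed by the nodes within $k$ hops of $i$.

The design has *local error* at most $\delta$ on $H$ if the following holds for every leg. Let $H'$ be any $T$-node gain matrix that satisfies (2) and agrees with $H$ on those links of length at most $k$ whose ends are within $k$ hops of the leg. Run the code designed for $H$ on the channel $H'$. Then, whatever messages are handed to the legs, this leg fails with probability at most $\delta$.

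The matrix $H'$ need not satisfy (3). For example, distant nodes may be cut off altogether.

Sending $B$ blocks of data from end to end takes at most $B+T$ blocks. By the union bound, the rate of designs with a fixed number of streams and vanishing local error is achievable on $H$ in the usual sense. It is also achievable on $H^{\le k}$, the channel obtained by deleting all links longer than $k$.

In Sections III to VI we assume $\eta>3$ and $b\le b_0$. Constants in $O(\cdot)$ depend only on $\eta$, $b/a$ and $b_0$. The notation $o(\cdot)$ refers to $N\to\infty$, where $N$ is the dimension introduced next.

## III. OMNISCIENT CODING IN ROUNDS

We use the Gilbert–Varshamov bound in the following form. For $\beta\le1/4$ let $\varphi(\beta)=2\beta+h_2(2\beta)$, where $h_2$ is the binary entropy in bits. Over an alphabet of size $M\ge2$, a Hamming ball of radius $2\beta L$ in length $L$ has at most $M^{L\varphi(\beta)}$ points. So there is a code of length $L$ that corrects $\beta L$ errors and has at least $M^{L(1-\varphi(\beta))}$ words. We call it an *outer code*.

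A *$(q,N)$ code* runs for $q$ rounds. In each round every transmitter sends a vector in $\mathbb R^N$ whose squared norm is always at most $N$. The vector depends on the dither, on what the node received in earlier rounds, and, at the source, on the message.

A network *attains* $R$ if, for some fixed $q$ and all large $N$, there are $(q,N)$ codes with at least $e^{qNR}$ messages whose maximal error probability is $o(1)$.

*Lemma 1:* The channel $H$ attains every $R<C(H)$.

*Proof:* Fix $R_1$ with $R<R_1<C(H)$, and a small $\delta>0$. Take a deterministic code of some length $n_1$, with rate at least $R_1$ and average error probability at most $\delta$.

Let $L=\lfloor(1-\delta)N/n_1\rfloor$. Start $L$ copies of this code in each of the first $q-n_1+1$ rounds. Every active copy advances by one channel use per round, on its own coordinate. Add a uniform dither to the message of each copy, modulo the number of messages. The copies are then independent and have uniform messages.

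The energy of a node in one round is a sum of independent bounded terms, and its mean is at most $Ln_1\le(1-\delta)N$. It exceeds $N$ with probability $o(1)$, and in that case the node stays silent. With probability $1-o(1)$, at most a fraction $2\delta$ of the copies fail. An outer code across the copies corrects these failures. The resulting rate is at least

$$
(1-\delta)\big(1-\varphi(2\delta)\big)(1-n_1/q)R_1-o(1).
$$

This exceeds $R$ if we take $\delta$ small and then $q$ large. ∎

The next lemma replaces a Gaussian link by a digital message.

*Lemma 2:* Let $g\in\mathbb R$ and $w>0$. Suppose a sender holds $x\in\mathbb R^N$ with $\|x\|^2\le N$. Using dither and a message of $Ng^2/(2w)+o(N)$ nats, it can make a receiver output a vector whose law is within total variation $o(1)$ of $\mathcal N(gx,wI)$. The error terms are uniform in $x$, $g$ and $w$.

*Proof:* Let $P=\mathcal N(gx,wI)$, $Q=\mathcal N(0,(g^2+w)I)$ and $\rho=\frac12\log(1+g^2/w)\le g^2/(2w)$. At the point $gx+\sqrt w Z$, with $Z$ standard Gaussian,

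$$
\log\frac{dP}{dQ}=N\rho-\frac{\|Z\|^2}{2}+\frac{\|gx+\sqrt wZ\|^2}{2(g^2+w)}.
$$

This has mean at most $N\rho$ and variance at most $N$. Put $\lambda=\exp(N\rho+N^{2/3})$. By Chebyshev's inequality, the measure $\min(P,\lambda Q)$ has mass $p\ge1-N^{-1/3}$.

The dither contains $\lceil N\lambda\rceil$ independent samples from $Q$. The sender accepts each with probability $\min\{1,\lambda^{-1}dP/dQ\}$ and sends the index of the first one accepted. Each sample is accepted with probability $p/\lambda$, so all are rejected with probability at most $e^{-pN}$. An accepted sample has law $\min(P,\lambda Q)/p$, which is within $1-p$ of $P$. ∎

A receiver that adds this vector to its channel output changes the gain of one link by $g$. The price is an increase of $w$ in its noise variance. We will use this both to create links and to cancel them.

## IV. ONE-HOP SIDE LINKS

The messages of Lemma 2 will travel from neighbor to neighbor.

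*Lemma 3:* There is a constant $D=O(1)$ such that, for every integer $\mu\ge1$, we can send $\mu$ bits over every link of length one in a total of $D\mu/b^2$ channel uses. All inputs lie in $\{0,\pm1\}$, and a receiver needs to know only the sign of its link. On any matrix satisfying (2), and for any data, a link with $|h_{ij}|\ge a$ fails with probability at most $e^{-\mu/300}$.

*Proof:* Choose an integer $f\ge2$, depending on $\eta$ and $b/a$, such that

$$
2b\sum_{l\ge1}(lf/2)^{-\eta/2}\le a/2.
$$

Serve the two directions and the $f$ residue classes of senders modulo $f$ in turn. The interference at an intended receiver then has amplitude at most $a/2$.

Send each bit as $\pm1$, repeated $r=\lceil50/a^2\rceil$ times, and detect it from the sign of the sum. An error requires the sum of the $r$ noise samples to have magnitude at least $ra/2$. These events are independent from bit to bit, and each has probability below $0.01$.

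Since $\varphi(0.04)<1/2$, a binary outer code of length $2\mu$ carries $\mu$ bits and corrects a fraction $0.04$ of errors. Hoeffding's inequality gives the error bound. The time used is $4fr\mu$, and $D=4frb^2=O(1)$. ∎

We will also route messages over paths of at most $k$ hops. Suppose that the messages crossing any directed link have total size at most $\Lambda$ bits, and that their number is bounded independently of $N$.

Split each message into $k$ equal pieces. Let piece $l$ cross the $t$-th link of its path in step $l+t-1$. In each step a link carries at most one piece of each message, and there are fewer than $2k$ steps. Apply Lemma 3 in each step, padding the data to a common size. The total time is

$$
2D\Lambda/b^2+o(N). \tag{6}
$$

If $\Lambda\to\infty$ with $N$, a message whose path satisfies (3) arrives intact with probability $1-o(1)$. Failures on other links do not affect this bound.

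## V. CODING IN A WINDOW

For $d\ge1$ define

$$
w_d=\Big(\frac{d^{1-\eta}\min\{d,k\}}{k}\Big)^{1/2},\qquad
\varepsilon=\varepsilon_k=2\sum_{d\ge1}w_d,\qquad
r_d=\frac{b^2d^{-\eta}}{w_d}. \tag{7}
$$

A link of length $d$ will be adjusted with noise variance $w_d$, at a rate of at most $r_d$. The series converges because $\eta>3$, and

$$
\varepsilon_k=
\begin{cases}
O(k^{-(\eta-3)/2}), & 3<\eta<4,\\
O(k^{-1/2}\log(k+1)), & \eta=4,\\
O(k^{-1/2}), & \eta>4.
\end{cases} \tag{8}
$$

The weights are chosen so that

$$
\sum_{d\ge1}d\,\min\{d,k\}\,r_d=kb^2\sum_{d\ge1}w_d=kb^2\varepsilon/2. \tag{9}
$$

Until the statement of Theorem 1 we assume $\varepsilon\le\min\{1/6,\,1/(2b_0^2)\}$.

### A. The Window Network

Consider a segment on the nodes $J=\{u,\dots,v\}$, with $2\le|J|\le k$. For any integer $i$, let $\pi(i)$ be the point of $J$ nearest to $i$.

An ordered pair $(j,i)$ of distinct integers is *admissible* if it could be a link in a channel containing this segment. That is, if $u$ is marked as the source we require $j\ge u$ and $i>u$. If $v$ is marked as the destination we require $j<v$ and $i\le v$. Put

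$$
r^J(j,i)=
\begin{cases}
r_{|i-j|}/k, & \text{if } i,j\in J,\\
r_{|i-j|}, & \text{otherwise.}
\end{cases}
$$

The *window network* has node set $J$ and carries a message from $u$ to $v$. It consists of two parts.

1) The first part is a wireless channel on the links of the segment, with noise variance $1-\varepsilon$. Its gains $\tilde h_{ij}$ are the gains $h_{ij}$ rounded toward zero to multiples of $\Delta=bk^{-(\eta+1)/2}$.
2) The second part is a noiseless pipe from each $j'\in J$ to each $i'\in J\setminus\{j'\}$. In every round of a $(q,N)$ code it carries $N\sum r^J(j,i)$ nats. The sum is over the admissible pairs with $\pi(j)=j'$ and $\pi(i)=i'$.

Like the wireless inputs, the pipe inputs in a round depend only on the message, the dither and earlier rounds.

At most $d$ pairs of length $d$ contribute to one pipe, so the pipe capacities are finite by (9). No pipe of positive capacity enters a marked source or leaves a marked destination. Because of the rounding, there are only finitely many window networks up to translation.

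### B. Achievable Rates

*Lemma 4:* If the segment occurs in a channel $H_0\in\mathcal H$, then its window network attains every $R<C(H_0)$.

*Proof:* Take the $(q,N)$ codes for $H_0$ given by Lemma 1, and write $h_{ij}$ for the gains of $H_0$. Node $\pi(i)$ of the window performs the operations of node $i$ of $H_0$. In particular, $u$ plays the source and $v$ plays the destination.

In each round the nodes of $J$ send their own vectors $x_j$ over the wireless channel. For every link $(j,i)$ of $H_0$, node $\pi(j)$ also applies Lemma 2 to $x_j$, with receiver $\pi(i)$, variance $w_{|i-j|}$ and gain

$$
g_{ij}=
\begin{cases}
h_{ij}-\tilde h_{ij}, & \text{if } i,j\in J,\\
h_{ij}, & \text{otherwise.}
\end{cases}
$$

By (2) and the choice of $\Delta$, we have $g_{ij}^2/(2w_{|i-j|})\le r^J(j,i)/2$. So for large $N$ the messages fit in the pipes. When $\pi(j)=\pi(i)$, no pipe is needed.

Node $\pi(i)$ now builds an output for node $i$. It starts from the wireless output if $i\in J$, and from fresh Gaussian noise of variance $1-\varepsilon$ otherwise. It adds the simulated vectors of all links into $i$. Their variances sum to at most $\varepsilon$, and it adds fresh noise to make this sum exactly $\varepsilon$.

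If the simulations were exact, the outputs would follow (1) for $H_0$, with independent unit noises. The number of simulations does not depend on $N$. Hence the error probability grows by only $o(1)$. ∎

## VI. $k$-HOP MYOPIC CODING

Fix a target rate $R\in(0,b^2]$. We now run all the windows side by side on the real channel.

### A. Codebook Generation and Encoding

1) *Streams.* There are $k$ streams, indexed by $s\in\{0,\dots,k-1\}$. For stream $s$, cut the line between $i$ and $i+1$ whenever $i\equiv s\pmod k$. The resulting pieces of $\{1,\dots,T\}$ are its windows. Its checkpoints are the first nodes of these windows, together with $T$.

2) *Window codes.* Call a window network *good* if it attains $(1-\varepsilon)R$. Fix $\delta\in(0,1/8)$ with $\varphi(2\delta)\le\varepsilon$. There are finitely many good networks. By repeating their codes in time, we may give them all the same number $q$ of rounds. Choose $N_0$ so large that each has a $(q,N_0)$ code with
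$$M=\lceil e^{qN_0(1-\varepsilon)R}\rceil\ge3$$
messages and maximal error probability at most $\delta/2$. Fix these codes once and for all. A window that is not good, or that has only one node, sends zero vectors.

3) *Frames.* A block consists of $m$ frames of $q$ rounds each, followed by a handover. In each frame every window runs $L$ copies of its code, with independent dithers. The first node of the window encodes its message with an outer code of length $mL$ over an alphabet of size $M$, correcting a fraction $2\delta$ of errors. It gives one symbol to each copy. Put $N=LN_0$, $N_{\rm p}=\lceil\sqrt N\rceil$ and $N'=N+N_{\rm p}$.

4) *Wireless slots.* A round begins with one slot for each stream. Node $j$ concatenates the current vectors of its $L$ copies. It appends $N_{\rm p}$ zeros, called pilots, to obtain $x_j\in\mathbb R^{N'}$. Each window $J$ draws from the dither a fresh, uniformly distributed orthogonal matrix $U_J$. Node $j\in J$ transmits $(1-3\varepsilon)^{-1/2}U_Jx_j$. The slot is padded with silence to length $\lceil N'/(1-3\varepsilon)\rceil$, so the energy constraint always holds.

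5) *Side phase.* After the $k$ slots, the routing scheme of Section IV delivers two kinds of messages. The first kind consists of the pipe messages of all the copies. The second kind consists of one correction for each stream and each link $(j,i)$ of length $d\le k$. To form it, node $j$ applies Lemma 2 to its rotated vector $U_Jx_j$, with receiver $i$ and variance $w_d$. If $i$ is in the same window, the gain is $\tilde h_{ij}-h_{ij}$ and we reserve $Nr_d/k$ nats. Otherwise the gain is $-h_{ij}$ and we reserve $Nr_d$ nats. These amounts suffice for large $N$.

### B. Decoding

Consider one stream and one of its windows $J=\{u,\dots,v\}$, with $u<v$. In each round, every receiving node $i\in J$ does the following.

1) It multiplies its output from the wireless slot by $(1-3\varepsilon)^{1/2}$. It adds the corrections, together with fresh noise that brings their total variance to $\varepsilon$. It multiplies the sum by $U_J^{\mathsf T}$. Call the result $y_i$.

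2) It clips the pilot coordinates of $y_i$ to $[-N,N]$ and rounds them to multiples of $1/N$, which gives a vector $p_i$. In a second side phase it sends $p_i$ to the later nodes of $J$. This takes $o(N)$ channel uses.

3) Define a matrix $\hat G$, indexed by the receiving nodes of $J$, by
$$\hat G_{ii'}=\langle p_i,p_{i'}\rangle/N_{\rm p}-(1-2\varepsilon)\mathbf 1\{i=i'\}.$$
Node $i$ knows the leading block of $\varepsilon I-\hat G$ up to index $i$. This block determines row $i$ of the lower triangular Cholesky factor $K$ of $\varepsilon I-\hat G$. If the block is not positive definite, the node uses a zero row. It adds row $i$ of $K\Gamma'$ to $y_i$, where $\Gamma'$ is a fresh matrix of standard Gaussian dither shared by the window.

4) It passes to each copy the coordinates and pipe messages that belong to that copy.

After the last frame, node $v$ decodes the outer code. If $v<T$, it hands the result to $v+1$ by Lemma 3, with $\mu=mL\lceil\log_2M\rceil$. A window with one node only needs this handover. Each pair of adjacent nodes is separated by exactly one stream, so all the handovers take place together.

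Every leg and every side message spans at most $k$ hops. The operations of a node involve only the windows that contain it, its own links of length at most $k$, and the side messages that pass through it. The timing is the same for all channels. Hence this is a $k$-myopic design.

Now assume $\bar C_k(H)\ge R$. By Lemma 4, every window network of $H$ is good. Fix the leg that starts at $u$, and run the code on any matrix $H'$ allowed by the definition of local error.

*Lemma 5:* Each copy in $J$ fails with probability at most $\delta/2+o(1)$ as $L\to\infty$. The bound is uniform in $T$, $H$, $H'$ and the messages.

*Proof:* Fix a round. Condition on all earlier rounds, on the dither of the window codes, and on the current rotations of all other windows. Then all vectors $x_j$ are fixed. For a receiving node $i\in J$, so is the far interference

$$
s_i=\sum_{j:\,|i-j|>k}h'_{ij}\,U_{J(j)}x_j,
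$$

where $J(j)\ne J$ is the window containing $j$. Let $G$ be the matrix with entries $\langle s_i,s_{i'}\rangle/N'$. For $d>k$ we have $\sqrt k\,d^{-\eta/2}\le w_d$. Therefore

$$
\operatorname{tr}G\le k\Big(2b\sum_{d>k}d^{-\eta/2}\Big)^2\le b^2\varepsilon^2\le\varepsilon/2. \tag{10}
$$

The number of side messages that end in $J$ is bounded in terms of $k$. They use only links on which $H'=H$. At a cost of $o(1)$ in total variation, we may assume that they arrive intact and that the corrections have exactly their Gaussian laws.

The corrections then cancel all links of length at most $k$ that enter $J$ from other windows, and they round the gains inside $J$. Thus

$$
y_i=\sum_{j\in J}\tilde h_{ij}x_j+U_J^{\mathsf T}s_i+z_i. \tag{11}
$$

By rotation invariance, the $z_i$ are independent $\mathcal N(0,(1-2\varepsilon)I)$ vectors, independent of $U_J$.

The matrix with rows $s_i$ can be written as $\sqrt{N'}\,G^{1/2}O$, where $O$ has orthonormal rows. The rows of $OU_J$ form a uniformly distributed orthonormal frame. So the matrix with rows $U_J^{\mathsf T}s_i$ has the same law as

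$$
G^{1/2}(\Gamma\Gamma^{\mathsf T}/N')^{-1/2}\,\Gamma, \tag{12}
$$

where $\Gamma$ is a standard Gaussian matrix with at most $k$ rows and $N'$ columns. We use this representation. The limits below are in probability, uniformly over all $G$ that satisfy (10).

We have $\Gamma\Gamma^{\mathsf T}/N'\to I$. The first term of (11) vanishes on the pilots, so the law of large numbers gives $\hat G-G\to0$. The clipping and rounding do not affect this limit. By (10), the eigenvalues of $\varepsilon I-G$ lie in $[\varepsilon/2,\varepsilon]$. Hence $K-K_0\to0$, where $K_0$ is the Cholesky factor of $\varepsilon I-G$.

Restrict attention to the $N_0$ columns of one copy. On them, the sum of (12) and $K\Gamma'$ differs from

$$
G^{1/2}\Gamma+K_0\Gamma'
$$

by a term that tends to zero. The entries of this last matrix are independent $\mathcal N(0,\varepsilon)$ variables, because $G+K_0K_0^{\mathsf T}=\varepsilon I$.

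The noises $z_i$ on these columns are independent of $\Gamma$, $\Gamma'$ and the pilots. Adding them turns the vanishing difference into a vanishing total variation distance. So the total noise seen by the copy is within $o(1)$ of white Gaussian noise with variance $1-\varepsilon$.

Given the whole past, the copy's observations in this round are therefore within $o(1)$ of their law in the window network. Summing these distances over the $q$ rounds proves the lemma. ∎

Fix $L$ so large that each copy fails with probability at most $\delta$. Given the messages, different frames are independent. The fraction of copies of $J$ that fail in one frame lies in $[0,1]$ and has mean at most $\delta$. By Hoeffding's inequality, the average over $m$ frames exceeds $2\delta$ with probability at most $e^{-2m\delta^2}$. Including the handover, the local error is at most

$$
e^{-2m\delta^2}+e^{-m/300}. \tag{13}
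$$

### C. Achievable Rates

It remains to bound the side traffic. Fix a directed link $e$ of length one. There are $d$ ordered pairs $(j,i)$ of integers at distance $d$ whose path contains $e$. Each such pair is separated by a cut in at most $\min\{d,k\}$ of the streams.

In one stream, pipe messages cross $e$ only in the window containing both ends of $e$. An admissible pair adds to their size only if its own path contains $e$. It adds $Nr_d$ nats if a cut of that stream separates it, and $Nr_d/k$ nats otherwise. Over all $k$ streams, one pair thus adds at most

$$
N(\min\{d,k\}+1)\,r_d\le2N\min\{d,k\}\,r_d.
$$

The corrections obey the same bound. By (9), the load on $e$ in the first side phase is at most

$$
4N\sum_{d\ge1}d\,\min\{d,k\}\,r_d=2kNb^2\varepsilon\quad\text{nats}.
$$

By (6), the two side phases take $O(kN\varepsilon)+o(N)$ channel uses per round. The wireless slots take $kN(1+O(\varepsilon))+o(N)$.

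The handover carries $O(mqNb^2)$ bits per link and takes $O(mqN)$ channel uses. Also $1/k\le2w_1\le\varepsilon$. After increasing $L$ if necessary, the block length is

$$
n=mn_0,\qquad n_0\le qkN\big(1+O(\varepsilon)\big).
$$

Each of the $k$ streams carries at least $mL(1-\varepsilon)\log M\ge mqN(1-\varepsilon)^2R$ nats per block. The rate is therefore at least $(1-O(\varepsilon))R$.

We have proved the following theorem. The values of $\varepsilon_k$ excluded in Section V are covered by enlarging $A$, which makes the claimed rate nonpositive.

*Theorem 1:* Let $\eta>3$ and $0<a\le b\le b_0$. There is a constant $A$, depending only on $\eta$, $b/a$ and $b_0$, with the following property. For every $k\ge1$ and $R\in(0,b^2]$ there are $n_0$ and $c>0$ such that, for every multiple $n$ of $n_0$, some $k$-myopic design of block length $n$ has rate at least

$$
(1-A\varepsilon_k)\,R
$$

and local error at most $2e^{-cn}$ on every $H\in\mathcal H(\eta,a,b)$ with $\bar C_k(H)\ge R$. This includes every channel in the class whose capacity is at least $R$, whatever its number of nodes. The numbers $\varepsilon_k$ satisfy (8).

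Neither $n_0$ nor $c$ depends on $T$. So blocks of length proportional to $\log T$ give reliable communication from end to end. This is the same order as for block processing on a cascade of point-to-point channels [19].

## VII. COMPARISON OF MYOPIC AND OMNISCIENT CODING

### A. Capacity Is Local When $\eta>3$

Theorem 1 has a consequence that does not refer to any definition of myopic coding. Apply it with $R=\bar C_k(H)$ and let $n\to\infty$. This gives the following.

*Corollary 1:* Under the assumptions of Theorem 1, every $H\in\mathcal H$ satisfies

$$
(1-A\varepsilon_k)\,\bar C_k(H)\le C(H)\le\bar C_k(H).
$$

In words, suppose that each short segment of a line occurs in some channel of the class that supports rate $R$. Then the whole line supports nearly $R$. Losses do not accumulate with its length.

Two channels with the same set of segments of at most $k$ nodes have the same value of $\bar C_k$. So deleting all links longer than $k$, or changing them arbitrarily subject to (2), costs at most a fraction $A\varepsilon_k$ of the capacity.

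As another example, let $C_T$ be the capacity of the equally spaced line of [1], with equal powers, equal noise variances and $\eta>3$. All such lines with at least $k+2$ nodes have the same segments of at most $k$ nodes. By Corollary 1 and (4), $C_T$ converges to a limit $C_\infty$, and

$$
|C_T-C_\infty|\le Ab^2\varepsilon_{T-2}\qquad(T\ge3).
$$

### B. Channels on Which a Local View Loses Rate

Now let $\eta\ge2$, $a\le1$ and $b\ge2a$. We build a channel with one weak link, which can be bypassed only by links longer than $k$.

Let $j_0$ be the least integer with $2^{j_0}\ge\max\{k,4\}$. An integer $j_1\ge j_0$ will be chosen below. Label the nodes $-2^{j_1+1},\dots,2^{j_1+1}$.

Forward links of length one have gain $2a$, except that the link from $0$ to $1$ has gain $a$. Backward links of length one have gain $a$. For $j_0\le j\le j_1$, put $\ell_j=2^j$ and

$$
\mathcal A_j=\{-2\ell_j+1,\dots,-\ell_j\},\qquad \mathcal B_j=\{\ell_j,\dots,2\ell_j-1\}.
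$$

Every link from $\mathcal A_j$ to $\mathcal B_j$ has gain $2a(4\ell_j)^{-\eta/2}$. All other gains are zero.

The links from $\mathcal A_j$ to $\mathcal B_j$ have lengths between $2\ell_j>k$ and $4\ell_j$. So this channel $H$ lies in $\mathcal H(\eta,a,b)$. The cut between $0$ and $1$ gives

$$
C(H^{\le k})\le C_0:=\tfrac12\log(1+a^2). \tag{14}
$$

Let $C_1=\frac12\log(1+3a^2/2)$, and fix $\tau>0$ with $C_0+3\tau<(1-\tau)C_1$. Divide each block into a forwarding phase and a beamforming phase, with time fractions $1-\tau$ and $\tau$.

*Forwarding.* All transmitters use Gaussian codebooks with power just below one, independent across nodes and blocks. A forward link of gain $2a$ sees interference power at most $a^2$ from the next node. From the long links it sees at most $4a^2\ell_j(4\ell_j)^{-\eta}\le a^2/16$. Its signal-to-interference-plus-noise ratio thus exceeds $3a^2/2$. Treating interference as noise, it supports the rate $(1-\tau)C_1$.

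Node 0 transmits during both phases. Node 1 hears only nodes 0 and 2. Node 2 merely forwards data that it received from node 1, so node 1 can subtract its signal. Hence the weak link carries a stream of any rate below $C_0$.

*Beamforming.* For each $j$ the source forwards an extra stream to all the nodes of $\mathcal A_j$. During the beamforming phase the nodes with positive labels are silent. For a time fraction

$$
\tau_j=\tau\min\{1/j,\ \ell_j^{3-\eta}\},
$$

all nodes of $\mathcal A_j$ send the same symbol $\ell_j^{(\eta-3)/2}X$, with $X=\pm1$. This adds at most $\tau$ to their average power, so the power constraint holds. Different values of $j$ do not interfere and run simultaneously.

Each node of $\mathcal B_j$ receives $\alpha X/\sqrt{\ell_j}+Z_i$, where $\alpha=2^{1-\eta}a$, and keeps the sign. In later forwarding phases, a running count of the positive signs is passed along $\mathcal B_j$. This takes at most $j+1$ bits per symbol, so it adds at most $2\tau$ to the rate on the links inside $\mathcal B_j$.

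The last node of $\mathcal B_j$ takes a majority vote, breaking ties at random. The vote is correct with probability greater than $1/2$ for every $j$. By the central limit theorem, this probability tends to $\Phi(\alpha\sqrt{2/\pi})>1/2$ as $j\to\infty$, where $\Phi$ is the standard normal distribution function.

The resulting binary symmetric channels therefore have capacities above some $c_1\in(0,1)$ that depends only on $a$ and $\eta$. With a code for this channel, the last node of $\mathcal B_j$ decodes a stream of rate $c_1\tau_j$. It forwards that stream to the destination.

*Total rate.* If $\eta\le3$, then $\tau_j=\tau/j$. The harmonic series diverges, so we can choose $j_1$ with $\tau/2\le\sum_j\tau_j\le\tau$. If $\eta>3$, take $j_1=j_0$. Since $\ell_{j_0}\le4k$, the fraction $\tau_{j_0}$ is then at least a positive constant times $k^{3-\eta}$.

In both cases every forward link of gain $2a$ carries a rate of at most $C_0+3\tau$, which it supports. Hence $C(H)\ge C_0+c_1\sum_j\tau_j$. Together with (14), this proves the following theorem.

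*Theorem 2:* Let $\eta\ge2$, $0<a\le1$ and $b\ge2a$. There is a constant $c_2>0$, depending only on $\eta$ and $a$, such that for every $k$ some $H\in\mathcal H(\eta,a,b)$ satisfies

$$
C(H)-C(H^{\le k})\ge c_2\min\{1,\,k^{3-\eta}\}.
$$

Hence any codes that remain reliable when the links longer than $k$ are deleted fall short of $C(H)$ by at least this amount. This includes all $k$-myopic designs with vanishing local error.

By (4), the relative loss has the same order. For $2\le\eta\le3$ it does not tend to zero, so neither Theorem 1 nor Corollary 1 extends to that range.

## VIII. CONCLUSION

For Gaussian relay lines with path loss exponent above three and adjacent gains bounded below, we have confirmed the suggestion of Ong and Motani, with the true capacity as the benchmark. A view of $k$ hops loses a polynomially small fraction of capacity, however long the line is. Over the family of channels defined by (2) and (3), three is the exact threshold.

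The construction inherits its window codes from unknown near-optimal codes. It gives an explicit bound on the view, but not on the constants $n_0$ and $c$. The best exponent of the loss also remains open: for $3<\eta<4$, our bounds place it between $(\eta-3)/2$ and $\eta-3$. Finally, the channels of Theorem 2 have shadowed links. We have not settled whether myopic coding approaches capacity on the unshadowed, equally spaced line with $2\le\eta\le3$.
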